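# Computing VaR and CVaR by Mean Translation: a Sharp √3 Barrier under Multivariate Exponential Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive procedure of Bardou, Frikha and Pagès estimates VaR and CVaR at level $\alpha$ with the least variance available among the translates of the density $p$ of the risk factors. We study how small this variance can be as $\alpha\to1$. Suppose that there are $d\ge2$ risk factors and that $-\log p(x)\sim N(x)^b$, where $N$ is positive, continuous and homogeneous of degree one. For $b=1$, whatever the dependence and the skewness, there is a linear portfolio for which every translation leaves a second moment of at least $(1-\alpha)^{\sqrt3+o(1)}$. The Esscher transform reaches $(1-\alpha)^{2+o(1)}$. Elliptical tails attain the constant $\sqrt3$. For $1<b<2$ and even $N$, the sharp constant is $(2^{2/(2-b)}-1)^{1-b/2}$. For $1\le b<2$ and convex $N$, mixtures of $m$ translations miss the exponent $2$ on some portfolio by at least a multiple of $m^{-2b/((2-b)(d-1))}$, and this order is optimal. The constant $\sqrt3$ comes from a Nordlander-type inequality for convex bodies that need not be symmetric.

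## 1 Introduction

Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) depend on an event of small probability $1-\alpha$, so their computation by simulation calls for importance sampling (IS). The simplest change of measure replaces the vector $X$ of risk factors by $X+\theta$ and needs no new simulator. Building on Arouna [2] and Lemaire and Pagès [13], Bardou, Frikha and Pagès [4] tune $\theta$ by stochastic approximation and obtain a Central Limit Theorem with the variance of the best translation. Their assumptions concern log-concave densities with a tail parameter $b\in[1,2]$, ranging from exponential to Gaussian tails. Egloff and Leippold [7] and He, Jiang, Lam and Fu [10] study other adaptive quantile estimators.

All these results take the family of samplers as given. They do not say how good its best member is. In [4] the question is examined numerically for a Normal Inverse Gaussian (NIG) variable. The authors suggest that the Esscher transform does better than translation when its parameter acts on the symmetry of the law.

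The efficiency of the Esscher transform for half-spaces is classical [17]. Sadowsky [16] shows that it is the only efficient i.i.d. sampler for a sum whose number of terms tends to infinity. Here the dimension is fixed and $\alpha\to1$. In this regime Deo and Murthy [6] obtain efficient VaR and CVaR estimators from a nonlinear transformation of $X$. Glasserman and Wang [9] give examples in which a natural sampler fails because the event can occur in several ways. We know of no earlier lower bound for the best translation that holds uniformly over a class of densities.

We prove such a bound, and linear portfolios are enough for it. Write the least second moment as $(1-\alpha)^{\tau+o(1)}$. Crude Monte Carlo has $\tau=1$, and logarithmic efficiency means $\tau=2$. With one risk factor, translation is efficient. With two or more, every density with exponential tails, in the sense of $(A)_1$ below, has a portfolio with $\tau\le\sqrt3$. For this portfolio the relative variance grows at least like $(1-\alpha)^{-0.267}$, however $\theta$ is tuned. The loss occurs even for a rotation invariant density, where the event has a single most likely point.

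The proof reduces the problem to an inequality on the chords of a planar convex body. For symmetric bodies it follows from an area argument of the kind used by Nordlander [14]. Ivanov [11] gives a related one-sided inequality for norms. Skewed laws lead to non-symmetric bodies, and the main step of the paper is to treat these by a discrete Sturm comparison along an inscribed polygon.

Section 2 computes the exponents of both changes of measure. Section 3 proves the barrier. Section 4 treats mixtures of translations, then log-concave densities with no limiting tail shape. Section 5 returns to the NIG distribution.

**Notations:**

- $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $x_+=\max(x,0)$.
- In the plane, $|K|$ is the area of $K$ and $[x,y]=\det(x,y)$.
- A convex body is a compact convex set with non-empty interior.

## 2 Variance exponents and some background on IS

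### 2.1 The framework

Let $X$ have a continuous positive density $p$ on $\mathbb R^d$, and let $1\le b<2$. Except in Section 4.2, we assume that

$$-\log p(x)=N(x)^b+o(|x|^b)\quad\text{as }|x|\to\infty,\tag*{$(A)_b$}$$

where $N$ is continuous, $N(sx)=sN(x)$ for $s\ge0$, and $N(x)>0$ for $x\neq0$. We do not assume that $N$ is even or convex.

Every log-concave density with $U:=-\log p\le C(1+|x|)$ satisfies $(A)_1$. Indeed, $(U(sx)-U(0))/s$ increases to a finite convex limit $N(x)$ as $s\to\infty$. The convergence is uniform on the sphere by Dini's theorem, and $N$ is positive there because $p$ is integrable. Hence $(A)_1$ follows from assumptions (B2) and (B3) of [4] with $b=1$.

We introduce the convex body

$$B:=\{u\in\mathbb R^d:\ \langle u,x\rangle\le N(x)\text{ for all }x\},$$

which contains $0$ in its interior. A point $u\in B$ lies on $\partial B$ exactly when equality holds for some $x\ne0$.

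The loss is $\langle u,X\rangle$. Its scale plays no role, so we take $u\in\partial B$. Then the minimum of $N$ on $H_u:=\{x:\langle u,x\rangle\ge1\}$ equals $1$. Let $\xi$ be the $\mathrm{VaR}_\alpha$ of the loss, which tends to infinity as $\alpha\to1$. For a sampling density $q$, set

$$F_1(x):=\mathbf 1_{\{\langle u,x\rangle\ge\xi\}},\qquad F_2(x):=(\langle u,x\rangle-\xi)_+,\qquad Q_i(q):=\int F_i^2\,\frac{p^2}{q}.$$

Up to factors independent of the sampler, the asymptotic variances in [4, Theorem 3.2] are

$$\min_\theta Q_i\big(p(\cdot-\theta)\big)-\mathbb E[F_i(X)]^2,$$

with $i=1$ for the VaR and $i=2$ for the CVaR. We write $\mathcal M_m$ for the set of mixtures of at most $m$ translates of $p$.

### 2.2 The exponents of the two changes of measure

The next formula comes from Laplace's method. Its counterpart for a single Gaussian drift is due to Glasserman, Heidelberger and Shahabuddin [8].

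**Proposition 2.1.** *Assume $(A)_b$, and let $u\in\partial B$ and $i\in\{1,2\}$. As $\alpha\to1$, both $\mathbb E[F_i(X)]$ and $\mathbb E[F_i(X)^2]$ equal $(1-\alpha)^{1+o(1)}$. Moreover,*

$$\inf_{q\in\mathcal M_m}Q_i(q)=(1-\alpha)^{\tau_m(u)+o(1)},$$

*where*

$$\tau_m(u):=\sup_{\theta_1,\dots,\theta_m}\ \inf_{x\in H_u}\Big(2N(x)^b-\min_kN(x-\theta_k)^b\Big)\in[1,2].$$

**Proof.** Taking all $\theta_k=0$ gives $\tau_m(u)\ge1$. Taking $x\in H_u$ with $N(x)=1$ gives $\tau_m(u)\le2$.

For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

$$|\log p+N^b|\le\varepsilon N^b+C_\varepsilon.\tag{1}$$

After the change of variable $x\mapsto\xi x$, Laplace's method shows that the first two moments of $F_i(X)$ are $\exp(-\xi^b(1+o(1)))$. In particular $\log(1-\alpha)\sim-\xi^b$.

Given $\theta_1,\dots,\theta_m$, put

$$g_\varepsilon(x):=2(1-\varepsilon)N(x)^b-(1+\varepsilon)\min_kN(x-\theta_k)^b.$$

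Let $q$ be the mixture with shifts $\xi\theta_k$ and equal weights. By (1),

$$(p^2/q)(\xi x)\le me^{3C_\varepsilon}e^{-\xi^bg_\varepsilon(x)}.$$

Since $N(x-\theta_k)/N(x)\to1$ at infinity, we have $g_\varepsilon\ge N^b/2-C$ for all $\varepsilon\le1/10$. Laplace's method, followed by $\varepsilon\to0$, gives $\limsup\xi^{-b}\log Q_i(q)\le-\inf_{H_u}g_0$. This proves the upper bound.

Conversely, take levels $\alpha_n\to1$ and arbitrary mixtures $q_n$ with shifts $\xi_n\theta_{k,n}$. Along a subsequence, each $\theta_{k,n}$ either converges to some $\theta_k$ or tends to infinity. In the second case set $\theta_k=0$. Choose a closed ball $D$ in the interior of $H_u$ on which $g_0\le\tau_m(u)+\varepsilon$.

Uniformly on $D$ we have $N(x-\theta_{k,n})\ge N(x-\theta_k)-o(1)$. A mixture is bounded by its largest translate, so (1) gives

$$p^2/q_n\ge\exp\big(-\xi_n^b(\tau_m(u)+\varepsilon+o(1))\big)\quad\text{on }\xi_nD.$$

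For large $n$ we have $F_i\ge1$ on $\xi_nD$. Integrating over this set proves the lower bound. ∎

For comparison, we recall the classical bound for the Esscher transform $q_\lambda(x)=e^{\lambda\langle u,x\rangle-\psi(\lambda)}p(x)$, where $\psi(\lambda)=\log\mathbb E[e^{\lambda\langle u,X\rangle}]$.

**Proposition 2.2.** *Under $(A)_b$, for every $u\in\partial B$ and $i\in\{1,2\}$, we have $\inf_\lambda Q_i(q_\lambda)=(1-\alpha)^{2+o(1)}$.*

**Proof.** The lower bound is Jensen's inequality. Let $Y=\langle u,X\rangle$ and $\lambda=(1-\varepsilon)b\xi^{b-1}$. Since $s^2e^{-\lambda s}\le\lambda^{-2}$ for $s\ge0$,

$$Q_i(q_\lambda)\le(1+\lambda^{-2})(1-\alpha)\,\mathbb E[e^{\lambda(Y-\xi)}].$$

By convexity, $\lambda(Y-\xi)\le(1-\varepsilon)(Y_+^b-\xi^b)$. Also $\mathbb E[e^{(1-\varepsilon)Y_+^b}]<\infty$ by (1), because $Y_+\le N(X)$. Thus $Q_i(q_\lambda)\le(1-\alpha)^{2-\varepsilon+o(1)}$ for every $\varepsilon\in(0,1)$. ∎

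**Remarks:**

- If $d=1$, then $\tau_1(u)=2$. Take $\theta$ to be the endpoint of $H_u$ and use $2s^b-(s-1)^b\ge2$ for $s\ge1$.
- If $\tau_1(u)<2$, the best translation divides the variance by $(1-\alpha)^{1-\tau_1(u)+o(1)}$. Choosing each shift from past samples cannot improve the variance of the usual IS average, even if $\xi$ is known. Each term has conditional variance at least that of the best translation.

## 3 The barrier for a single translation

### 3.1 From translations to chords

For $u\in\partial B$ and $y$ in the interior of $B$, set

$$\lambda_u(y):=\max\{\lambda:\ y+\lambda u\in B\}.$$

This is a positive continuous function of $(u,y)$. The next lemma eliminates the unknown shift.

**Lemma 3.1.** *Let $u\in\partial B$ and $0<t<1$, and suppose that $w$ and $-w$ both belong to $B$. If $\lambda_u(tw)+\lambda_u(-tw)\le2\sigma$, then*

$$\tau_1(u)\le\sup_{r\ge0}\big(2(\sigma+tr)^b-r^b\big).$$

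*In particular, for $b=1$,*

$$\tau_1(u)\le\lambda_u(w/2)+\lambda_u(-w/2).\tag{2}$$

**Proof.** Write $\lambda_\pm=\lambda_u(\pm tw)$. The points $\lambda_\pm u\pm tw$ lie on $\partial B$, so there are $x_\pm\ne0$ with

$$N(x_\pm)=\lambda_\pm\langle u,x_\pm\rangle\pm t\langle w,x_\pm\rangle.$$

The last term is at most $tN(x_\pm)$. Hence $\langle u,x_\pm\rangle>0$, and we may rescale so that $\langle u,x_\pm\rangle=1$.

For any $\theta$ we have $N(x_\pm-\theta)\ge\pm\langle w,x_\pm-\theta\rangle$. Therefore

$$N(x_\pm)-tN(x_\pm-\theta)\le\lambda_\pm\pm t\langle w,\theta\rangle.$$

The two right-hand sides add up to at most $2\sigma$. So one of the points $x_\pm\in H_u$ satisfies $N(x)\le\sigma+tr$ with $r=N(x-\theta)$. This proves the first bound, and $t=1/2$ gives (2). ∎

### 3.2 A chord inequality without symmetry

For the disc, with $u$ and $w$ orthonormal, $\lambda_u(\pm tw)=\sqrt{1-t^2}$. The following theorem shows that this case is extremal.

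**Theorem 3.2.** *Let $B$ be a planar convex body with $0$ in its interior, and let $0<t<1$. Suppose that*

*(a) $t=\sin(\pi/2n)$ for an integer $n\ge2$, or*

*(b) $B=-B$.*

*Then there are $u\in\partial B$ and $w$ with $\pm w\in B$ such that*

$$\lambda_u(tw)+\lambda_u(-tw)\le2\sqrt{1-t^2}.$$

The value $t=1/2$ in (2) equals $\sin(\pi/6)$. This is why exponential tails will need no symmetry assumption.

Case (a) rests on a comparison lemma of Sturm type.

**Lemma 3.3.** *Let $\gamma=\pi/2n$ with $n\ge2$. Let $(y_j)_{j\ge0}$ satisfy $y_j\le1$ for all $j$, and*

$$y_{j+1}+y_{j-1}=a_jy_j,\qquad 2\cos\gamma\le a_j\le2\qquad(j\ge1).$$

*Then $y_1-y_0\cos\gamma\le\sin\gamma$.*

**Proof.** Set $s_j=(y_{j+1}-y_j\cos\gamma)/\sin\gamma$, and suppose that $s_0>1$.

If $y_1<0$, then $y_0<y_1/\cos\gamma<y_1$. Since $a_1\le2$, we get $y_2-y_1\ge y_1-y_0>0$, and hence $s_1>s_0$. This argument can be repeated as long as the sequence stays negative. The increments remain at least $y_1-y_0$, so we reach an index $j$ with $s_j>1$ and $y_{j+1}\ge0$. After a shift of indices, we may therefore assume that $s_0>1$ and $y_1\ge0$.

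Variation of constants gives, for $k\ge1$,

$$y_k=\frac{y_1\cos k\gamma+s_0\sin((k-1)\gamma)}{\cos\gamma}+\sum_{j=1}^{k-1}(a_j-2\cos\gamma)\,y_j\,\frac{\sin((k-j)\gamma)}{\sin\gamma}.$$

By induction, every term on the right is non-negative for $1\le k\le n$. For $k=n$ the first term equals $s_0$. Thus $y_n\ge s_0>1$, a contradiction. ∎

**Proof of Theorem 3.2(a).** Put $\gamma=\pi/2n$ and $c=2\cos\gamma\in(1,2)$.

For $u\in\partial B$ and $h\in\mathbb R$, the line $\{y:[u,y]=h\}$ is parallel to $u$. When it meets $B$, let $T_hu\in\partial B$ be its last point in $B$ in the direction $u$. This point is continuous in $(u,h)$ wherever the line meets the interior of $B$.

When $T_hu$ and $T_{-h}u$ both exist, their sum is parallel to $u$. Write

$$T_hu+T_{-h}u=a(u,h)\,u.$$

Convexity gives $a(u,h)\le2=a(u,0)$.

Call $h>0$ *admissible* if, for every $u\in\partial B$, both points exist and $a(u,h)\ge c$. Small values are admissible, by continuity and compactness. Since $B$ is compact, the admissible values are bounded and their supremum is admissible. From now on $h$ is this largest value.

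*Step 1: an inscribed polygon.* Let $u\in\partial B$ and $v=T_hu$. Take a linear form $z$ with $z\le1$ on $B$ and $z(u)=1$. Then

$$z(v)=a(u,h)-z(T_{-h}u)\ge c-1>0,$$

so $u+sv\notin B$ for all $s>0$. Since $[v,u]=-h$, this says that $T_{-h}v=u$. The same argument applies with $-h$ in place of $h$. Thus $T_h$ and $T_{-h}$ are inverse maps of $\partial B$, and the points $u_j=(T_h)^ju$ satisfy

$$u_{j+1}+u_{j-1}=a_ju_j,\qquad c\le a_j\le2\qquad(j\in\mathbb Z).\tag{3}$$

*Step 2: the choice of $u$.* By (3), $[u_0,u_{\pm2}]=\pm a_{\pm1}h$, and $a_{\pm1}>1$. So, for every $u\in\partial B$, the lines $[u,\cdot]=\pm h$ contain the interior points $u_{\pm2}/a_{\pm1}$.

If $a(\cdot,h)>c$ held on all of $\partial B$, continuity and compactness would then give a larger admissible value. Hence some $u\in\partial B$ has $a(u,h)=c$. For this $u$ there is a vector $w$ such that

$$u_{\pm1}=u\cos\gamma\pm w\sin\gamma.\tag{4}$$

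*Step 3: both $w$ and $-w$ lie in $B$.* Let $z$ be any linear form with $z\le1$ on $B$. By (3), Lemma 3.3 applies to $y_j=z(u_j)$ and to $y_j=z(u_{-j})$. By (4), it gives $z(w)\le1$ and $z(-w)\le1$. Since $B$ is the intersection of these half-planes, $\pm w\in B$.

Finally, $u_{\pm1}$ is the last point of $B$ on the line $\pm tw+\mathbb Ru$. So (4) gives $\lambda_u(\pm tw)=\cos\gamma=\sqrt{1-t^2}$. ∎

Case (b) uses the tangent sweep formula, also known as Mamikon's theorem [1]. Let $K$ and $K'$ be planar convex bodies, with $K$ in the interior of $K'$. Consider the supporting line of $K$ directed by $e_\omega=(\cos\omega,\sin\omega)$ that has $K$ on its left. For all but countably many $\omega$ it has a single contact point. Let $\ell(\omega)$ be the distance from that point to $\partial K'$ in the direction $e_\omega$. Then

$$\frac12\int_0^{2\pi}\ell(\omega)^2\,d\omega=|K'|-|K|.\tag{5}$$

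The same formula holds with $K$ on the right. When $K$ is a polygon, the rays from its vertices form sectors that tile its complement, and (5) is the area formula in polar coordinates. The general case follows by approximating $K$ with inscribed polygons and using dominated convergence.

**Proof of Theorem 3.2(b).** Let $u(\omega)=\rho(\omega)e_\omega\in\partial B$, with $\rho>0$. For all but countably many $\omega$, the two supporting lines of $B$ parallel to $e_\omega$ touch it at single opposite points $\pm w(\omega)$. Put $\lambda_\pm(\omega)=\lambda_{u(\omega)}(\pm tw(\omega))$. Both versions of (5), applied to $tB$ and $B$, give

$$\int_0^{2\pi}\lambda_\pm^2\rho^2\,d\omega=2(1-t^2)|B|=(1-t^2)\int_0^{2\pi}\rho^2\,d\omega.\tag{6}$$

So $\lambda_+^2+\lambda_-^2\le2(1-t^2)$ for some $\omega$. The Cauchy–Schwarz inequality concludes. ∎

### 3.3 The main result

Set

$$t_b:=2^{-1/(2-b)},\qquad \kappa_b:=2(1-t_b^2)^{1-b/2}=\big(2^{2/(2-b)}-1\big)^{1-b/2}<2.$$

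For example, $\kappa_1=\sqrt3$ and $\kappa_{3/2}=15^{1/4}$. We call $N$ *elliptical* if $N(x)=|Mx|$ for an invertible matrix $M$.

**Theorem 3.4 (Barrier for translations).** *Let $d\ge2$ and $1\le b<2$, and assume $(A)_b$.*

*(i) Suppose that $b=1$, or that $N$ is even, or that $t_b=\sin(\pi/2n)$ for an integer $n$. Then every two-dimensional subspace contains a portfolio $u\in\partial B$ such that, for $i=1,2$,*

$$\inf_{\theta\in\mathbb R^d}Q_i\big(p(\cdot-\theta)\big)\ge(1-\alpha)^{\kappa_b+o(1)}\qquad\text{as }\alpha\to1.$$

*(ii) In the remaining cases, the same holds with $\kappa_b$ replaced by a constant $\kappa_b'<2$ that depends only on $b$.*

*(iii) If $N$ is elliptical, then $\tau_1(u)=\kappa_b$ for every $u\in\partial B$. Thus the constant in (i) is sharp.*

*(iv) If $b=1$ and $N$ is even but not elliptical, then $\tau_1(u)<\sqrt3$ for some $u\in\partial B$.*

**Proof.** (i) Let $t=t_b$ and $\sigma=\sqrt{1-t^2}$. Apply Theorem 3.2 to the section of $B$ by the given subspace. It provides $u$ and $w$ satisfying the hypotheses of Lemma 3.1. Since $t^{2-b}=1/2$, convexity with weights $\sigma^2$ and $t^2$ gives

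$$(\sigma+tr)^b=\Big(\sigma^2\cdot\frac1\sigma+t^2\cdot\frac rt\Big)^b\le\sigma^{2-b}+\frac{r^b}2.$$

Hence $\tau_1(u)\le2\sigma^{2-b}=\kappa_b$, and Proposition 2.1 applies.

(ii) Here $b>1$. Take $t=\sin(\pi/2n)$ with $n$ large, $\sigma=\sqrt{1-t^2}$ and $s=(2t^b)^{1/(b-1)}<1$. The same argument with weights $1-s$ and $s$ gives

$$\tau_1(u)\le2(1-t^2)^{b/2}(1-s)^{1-b}.$$

Since $b<2$, we have $s=o(t^2)$. The bound is therefore below $2$ for some $n$ that depends only on $b$.

(iii) After a linear change of variables, $N=|\cdot|$. By (i) and rotation invariance, $\tau_1(u)\le\kappa_b$ for all $u$. For the converse take $\theta=u$. If $x\in H_u$ and $r=|x-u|$, then $|x|^2\ge1+r^2$. With $\sigma$ and $t$ as in (i), concavity gives

$$(1+r^2)^{b/2}=\Big(\sigma^2\cdot\frac1{\sigma^2}+t^2\cdot\frac{r^2}{t^2}\Big)^{b/2}\ge\sigma^{2-b}+\frac{r^b}2.$$

Thus $2|x|^b-r^b\ge\kappa_b$ on $H_u$.

(iv) Suppose that $\tau_1\ge\sqrt3$ on $\partial B$. Work in a planar section of $B$ through $0$, with $t=1/2$. By (2) we have $\lambda_++\lambda_-\ge\sqrt3$, so (6) forces $\lambda_\pm=\sqrt3/2$ for almost every $\omega$.

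Approach any direction from each side through such values of $\omega$. We find $\lambda_u(\pm w/2)=\sqrt3/2$ when $w$ is either end of a contact segment parallel to $u$. That segment must then be a single point. By symmetry, every chord of $B$ tangent to $B/2$ is bisected by its contact point.

Benítez and Yáñez [5] prove that a real norm comes from an inner product if $\|x+y\|=1$ for all unit vectors $x,y$ with $\min_{0\le s\le1}\|sx+(1-s)y\|=1/2$. So every such section is an ellipse, and $B$ is an ellipsoid by the parallelogram law. Its polar body, the convex hull of $\{N\le1\}$, is also an ellipsoid. All boundary points of that ellipsoid are extreme, so they belong to $\{N\le1\}$. Hence $N$ is elliptical. ∎

**Remark:** In (i), the portfolio can be supported on any two prescribed risk factors, while the translation is free to use all $d$ coordinates.

## 4 Two extensions

### 4.1 Mixtures of translations

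The usual remedy for an inefficient sampler is a finite mixture [9, 17]. It does not restore efficiency here.

**Theorem 4.1.** *Let $d\ge2$ and $1\le b<2$, and assume $(A)_b$ with $N$ convex. There is $u\in\partial B$ such that, for every $m\ge1$,*

$$2-\tau_m(u)\ \ge\ \big(3d\,m^{1/(d-1)}\big)^{-2b/(2-b)}.$$

*If $N$ is elliptical, then $2-\tau_m(u)\le C_{b,d}\,m^{-2b/((2-b)(d-1))}$ for all $u$ and $m$.*

**Proof.** *Lower bound.* Let $K=\{N\le1\}$, and let $E$ be the Euclidean unit ball. By John's theorem [12], after a linear change of variables we have $z+E\subset K\subset z+dE$ for some $z$. Moreover, $0$ is a convex combination of unit vectors $e$ such that $z+e\in\partial K$. Choose one of these with $\langle z,e\rangle\ge0$. The maximum of $\langle e,\cdot\rangle$ on $K$ is $1+\langle z,e\rangle$, so $u=e/(1+\langle z,e\rangle)$ lies on $\partial B$.

Let $\delta>2-\tau_m(u)$ and $R=(1+\delta)^{1/b}$. Since $R^2\ge1+\delta$, the disc

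$$\Delta=\{Rz+e+y:\ y\perp e,\ |y|^2\le\delta\}$$

is contained in $RK\cap H_u$. By the definition of $\tau_m(u)$, there are $\theta_1,\dots,\theta_m$ such that

$$\min_kN(x-\theta_k)^b\le2N(x)^b-2+\delta\le3\delta\qquad\text{on }\Delta.$$

So $m$ Euclidean balls of radius $3d\,\delta^{1/b}$ cover $\Delta$. Comparing $(d-1)$-dimensional volumes gives $\delta^{1/2}\le3d\,m^{1/(d-1)}\delta^{1/b}$. Rearranging and letting $\delta$ decrease to $2-\tau_m(u)$ proves the claim.

*Upper bound.* Take $N=|\cdot|$ and $0<\delta\le1$. For each integer $k\ge0$ with $\delta_k:=4^k\delta\le16$, choose a net of mesh $(\delta_k/16)^{1/b}$ in the ball $\{y\perp u:\ |y|^2\le\delta_k\}$. It needs at most $C_d\,\delta_k^{-(d-1)(1/b-1/2)}$ points. Let $\Theta$ be the union of these nets and $\{0\}$. Summing a geometric series gives

$$\#\Theta\le C_{b,d}\,\delta^{-(d-1)(2-b)/(2b)}.$$

If $y\perp u$ and $|y|\le2$, the smallest of these balls that contains $y$ has $\delta_k\le\max(\delta,4|y|^2)$. Therefore $\operatorname{dist}(y,\Theta)^b\le\delta+|y|^2/2$.

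We use the shifts $u+\Theta$. Write $x\in H_u$ as $(1+s)u+y$ with $s\ge0$ and $y\perp u$. If $|x-u|\ge2$, then $2|x|^b-|x-u|^b\ge|x-u|^b\ge2$. Otherwise $1\le|x|\le3$ and $s,|y|\le2$, and

$$2|x|^b-2\ \ge\ \frac{|x|^2-1}2\ =\ s+\frac{s^2+|y|^2}2\ \ge\ s^b+\frac{|y|^2}2\ \ge\ \operatorname{dist}(x,u+\Theta)^b-\delta.$$

Thus $\tau_m(u)\ge2-\delta$ whenever $m\ge\#\Theta$. Together with $\tau_m\ge1$ for small $m$, this proves the bound. ∎

### 4.2 Log-concave densities with no limiting shape

For $1<b<2$, the assumptions of [4] do not require a limit $N$. They do imply log-concavity and $-\log p\le C(1+|x|^b)$. These two properties already force a polynomial loss, along a sequence of levels and portfolios.

**Theorem 4.2.** *Let $1\le b<2$ and $m\ge1$. There is $\eta=\eta(b,m)>0$ with the following property. For every $d\ge2$ and every log-concave density on $\mathbb R^d$ with $-\log p(x)\le C(1+|x|^b)$, there are levels $\alpha_n\to1$ and linear portfolios $u_n\neq0$ for which*

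$$\inf_{q\in\mathcal M_m}Q_i(q)\ge(1-\alpha_n)^{-\eta}\;\mathbb E[F_i(X)]^2,\qquad i=1,2.$$

**Proof.** We use portfolios supported on the first two coordinates. By the Cauchy–Schwarz inequality, replacing $p$ and $q$ by their marginals cannot increase $Q_i$. The marginal of $q$ is a mixture of translates of the marginal of $p$. The latter is log-concave by Prékopa's theorem and satisfies a growth bound of the same form. So we may assume that $d=2$, and that $p$ is maximal at $0$.

Let $V=\log(p(0)/p)$ and $K_s=\{V\le s\}$. An integrable log-concave function decays at least exponentially, so $c|x|-C\le V(x)\le C(1+|x|^b)$. It follows that $|K_s|\ge c's^{2/b}$ for large $s$. By convexity, $V$ also has Lipschitz constant $O(L^{b-1})=o(L)$ within distance $3$ of $K_{2L}$, as $L\to\infty$.

Put $\nu=1/2+1/b\in(1,2/b)$. Fix $\delta\in(0,1/3)$, depending only on $b$ and $m$, such that $6m^2(3\delta)^\nu<\delta$. The function $f(s)=|K_s|/s^\nu$ tends to infinity. Hence there are arbitrarily large $s=(1+\delta)L$ at which $f(s)=\max_{[1,s]}f$. For these $L$, with $D=K_{3\delta L}$,

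$$|K_{(1+\delta)L}|-|K_L|\ \ge\ \delta f(s)L^\nu\ >\ 6m^2|D|\ \ge\ m^2|D-D|.$$

The last step is the Rogers–Shephard inequality $|D-D|\le6|D|$ for planar convex bodies [15].

Apply (5) to $K_L$ and $K_{(1+\delta)L}$. For some $\omega$, the length $\ell(\omega)$ exceeds $m$ times the radial function of $D-D$ at $e_\omega$. That radial function is the length of the longest chord of $D$ parallel to $e_\omega$. We obtain a segment $I\subset K_{(1+\delta)L}$, lying on a supporting line of $K_L$, which no $m$ translates of $D$ can cover.

Write this line as $\langle u,x\rangle=\xi$, where $u$ is the outer unit normal, and set $\alpha=\mathbb P(\langle u,X\rangle\le\xi)$. Then $\mathbb E[F_i(X)]=e^{-L+o(L)}$. The upper estimate follows from $F_i\le(1+|x|)\mathbf 1_{\{V\ge L\}}$. For the lower one, integrate over the unit disc centred at $z+2u$, where $z$ is the contact point, and use the Lipschitz bound.

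Given shifts $\theta_1,\dots,\theta_m$, choose $x_0\in I$ with $V(x_0-\theta_k)>3\delta L$ for all $k$. On the unit disc centred at $x_0+2u$ we have $F_i\ge1$. There the Lipschitz bound gives, uniformly in the shifts and weights,

$$p^2/q\ge\exp\big(-2(1+\delta)L+3\delta L-o(L)\big).$$

So $Q_i(q)/\mathbb E[F_i(X)]^2\ge e^{\delta L-o(L)}$. Since $1-\alpha=e^{-L+o(L)}$, we can take $\eta=\delta/2$. ∎

## 5 Examples: the NIG distribution

**Example 1 (Multivariate NIG).** After a linear change of variables, a multivariate NIG density with exponential decay satisfies $(A)_1$ with $N(x)=|x|-\beta x_1$ and $0\le\beta<1$. If $\beta=0$, every portfolio has exponent $\sqrt3$.

In general, $B$ is the unit ball centred at $-\beta e_1$. Applying (2) with $u=(1-\beta)e_1$ and $w=\sqrt{1-\beta^2}\,e_2$ gives

$$\tau_1(u)\le\frac{\sqrt{3+\beta^2}-2\beta}{1-\beta}=\frac{3(1+\beta)}{\sqrt{3+\beta^2}+2\beta}.$$

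This is below $\sqrt3$ for $\beta>0$, and it tends to $3/2$ as $\beta\to1$.

**Example 2 (Two independent factors).** Let $X_1$ and $X_2$ be i.i.d. NIG variables with exponential decay and non-negative skewness. After scaling,

$$N(x)=|x_1|+|x_2|-\beta(x_1+x_2),\qquad B=[-1-\beta,1-\beta]^2.$$

Take $u=(1-\beta)(1,1)$ and $w=(1-\beta)(1,-1)$. Then $\lambda_u(\pm w/2)=1/2$, so $\tau_1(u)=1$. For the loss $X_1+X_2$, the best translation has the same exponent as crude Monte Carlo.

**Example 3 (The test case of [4, Section 5.2]).** Here $d=1$, the loss is $50(e^X-K)_+$ minus a constant, and $p(x)\asymp(1+x)^{-3/2}e^{-1.8x}$ for $x\ge0$. Let $x_\alpha$ be the $\alpha$-quantile of $X$, so that $1-\alpha\asymp p(x_\alpha)$ as $\alpha\to1$.

For the VaR, translation by $x_\alpha$ gives

$$Q_1=\int_0^\infty\frac{p(x_\alpha+s)^2}{p(s)}\,ds\le C(1-\alpha)^2.$$

An Esscher parameter $\lambda$ for $X$ must be at most $1.8$, and $\psi$ is bounded below. So $q_\lambda(x)\le Cx^{-3/2}$ for $x>0$, uniformly in $\lambda$. Integrating over $[x_\alpha,x_\alpha+1]$ gives $Q_1(q_\lambda)\ge c\,x_\alpha^{3/2}(1-\alpha)^2$. Translation is thus asymptotically better for the VaR, although the Esscher parameter does act on the skewness.

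For the CVaR, $e^{2x}p(x)$ is not integrable. Hence $Q_2$ is infinite for every translation, whereas $Q_2(q_\lambda)$ is finite for $0.2<\lambda\le1.8$. This may account for the large advantage of the Esscher transform in the CVaR columns of Table 4 of [4].

## 6 Concluding remarks

With exponential tails and at least two risk factors, translations cannot guarantee a variance reduction greater than $(1-\alpha)^{-(\sqrt3-1)+o(1)}$ on all linear portfolios. The Esscher transform reaches the second moment $(1-\alpha)^{2+o(1)}$ on each of them. To improve the procedure of [4] on this scale one must change the family of samplers, and for convex $N$ no fixed number of translations closes the gap.

These bounds concern the variance, which governs the Central Limit Theorem. Criteria based on the probability of a given relative error can be less demanding [3], and we make no claim about them.

Two questions remain open. We do not know whether $\kappa_b$ is the sharp constant for non-even $N$ at every $b\in(1,2)$. We also do not know whether a non-even $N$ can attain $\sqrt3$ when $b=1$.
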